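\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\bm}{\mathbf{m}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
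\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\DA}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\PA}{\overset{P}{\longrightarrow}}

\title{A CUSUM Type Change Detection Test for\\ Galton--Watson Processes Without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Population and infection counts are often monitored just when they do not fluctuate around an equilibrium, and then a test calibrated for stable models is of little use. This paper deals with online change detection in $p$-type Galton--Watson processes with immigration. The spectral radius $\varrho$ of the offspring mean matrix $\bm$ may be smaller than, equal to or larger than $1$.

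We use the scheme of \citet{chu} with the boundary functions of \citet{horvath}. A training sample $X_0,\dots,X_m$ is known to be free of changes. After the $k$-th further observation a statistic is compared with a critical value. Monitoring lasts while $k\le Tm$, where $T<\infty$ for a closed-end and $T=\infty$ for an open-end procedure.

The main theorem of \citet[Theorem 2.1]{ned} states that, if $\varrho<1$, the CUSUM processes of the estimated first and second order martingale differences converge to a weighted Wiener process. With weighted conditional least squares (WCLS) estimators it requires $2+\varepsilon$ moments for the first order and four moments for both orders. We remove stability from this WCLS theorem, keeping the moment conditions and the form of the limit. The statistics need two adjustments: the residuals are centered, and the estimators are updated during the monitoring. Remark \ref{rem} shows why.

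Our result covers all stable processes and all positively regular processes with nonzero immigration. The second order process always has the Wiener limit. The full process has it too, unless $\varrho\ge1$ and $\sqrt\varrho$ is an eigenvalue of $\bm$. This exception includes the critical case, and examples show that it cannot be dropped. We obtain one test with the same asymptotic level in the subcritical, critical and supercritical regimes. No independence of the offspring components and no rank condition on the regressors is needed. The convergence is uniform on the whole half-line, as open-end tests require.

Let us describe the closest related work. \citet{ned18} extends the method to general parametric models which are stationary and ergodic or positive Harris recurrent. \citet{kirch} give general conditions for monitoring with estimating functions and apply them to stationary time series. \citet{trapani} monitor scalar random coefficient autoregressions without assuming stationarity. We know of no such result for branching processes. Their WCLS estimation is studied for one type by \citet{wei} and \citet{winnicki}; see \citet{lu} for recent work on the critical case. For autoregressions, \citet{sohkanen} showed that the offline CUSUM of squares tolerates unit and explosive roots, and this motivates our second order result. The role of $\sqrt\varrho$ in supercritical fluctuations goes back to \citet{kesten}. Repeated eigenvalues of modulus above $\sqrt\varrho$ cause the difficulty found in vector autoregressions by \citet{nielsen} and \citet{phillips}: the regressors carry future noise, which makes least squares inconsistent. We use their forward representation of the explosive component, and we do not exclude this case.

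Section \ref{main} contains the limit theorem, the test with its behavior under alternatives, and the application to GINAR($p$) processes. The proofs are in Section \ref{proofs}.

\section{Main results}\label{main}

\subsection{Multitype Galton--Watson processes}

Consider the $\mathbb{Z}_+^p$-valued process
\[
X_n=\sum_{j=1}^p\sum_{k=1}^{X_{n-1,j}}\xi_j(n,k)+\eta(n),\qquad n\ge1,
\]
where $X_0$, the offspring vectors $\xi_j(n,k)$ and the innovations $\eta(n)$ are independent. The null hypothesis $\cH_0$ says that they are copies of fixed vectors $\xi_j$ and $\eta$. All moment conditions refer to $\xi_1,\dots,\xi_p,\eta$. Put $\bm=[E\xi_1,\dots,E\xi_p]$ and $\bmu=[\bm,E\eta]$.

\begin{assumption}\label{as}
The second moments are finite, and one of the following holds.
\begin{enumerate}
\item $\varrho<1$.
\item $\varrho\ge1$ is an algebraically simple eigenvalue of $\bm$, all other eigenvalues have smaller modulus, and $v^\top E\eta>0$. Here $u$ and $v$ are the nonnegative right and left eigenvectors of $\varrho$ with $\mathbf{1}^\top u=v^\top u=1$.
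\end{enumerate}
\end{assumption}

By the Perron--Frobenius theorem, (i) or (ii) holds whenever $\bm$ is positively regular and $E\eta\ne0$. We call the process \emph{resonant} if $\varrho\ge1$ and $\sqrt\varrho$ is an eigenvalue of $\bm$.

We write $|\cdot|$ for the Euclidean norm and $\|y\|_N^2=\sum_{n=1}^N|y_n|^2$ for a sequence $y$. Squares and products of column vectors are taken componentwise. Let
\[
Y_n=\begin{bmatrix}X_n\\1\end{bmatrix},\quad w_n=\mathbf{1}^\top Y_{n-1},\quad z_n=\frac{Y_{n-1}}{\sqrt{w_n}},\quad r_n=\frac{Y_{n-1}}{w_n},\quad e_n(\ba)=\frac{X_n}{\sqrt{w_n}}-\ba z_n,
\]
where $\ba\in\mathbb{R}^{p\times(p+1)}$. Put $\Sigma_j=\Cov(\xi_j)$ and $\Sigma_{p+1}=\Cov(\eta)$, and let the $j$-th column of $\bV$ be the diagonal of $\Sigma_j$. Under $\cH_0$ the sequences $e_n(\bmu)$ and $e_n(\bmu)^2-\bV r_n$ are martingale differences.

The WCLS estimators $\widehat\bmu_m$ and $\widehat\bV_m$ minimize $\|e(\ba)\|_m$ and $\|e(\widehat\bmu_m)^2-\ba r\|_m$, respectively. At time $N\ge m$ we update them among the values that remain compatible with the training sample. With $\ell_m=\exp\sqrt{\log m}$,
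\begin{equation}\label{est}
\begin{aligned}
&\widehat\bmu_{m,N}\ \text{ minimizes }\ \|e(\ba)\|_N&&\text{subject to }\ \|(\ba-\widehat\bmu_m)z\|_m\le\ell_m,\\
&\widehat\bV_{m,N}\ \text{ minimizes }\ \|e(\widehat\bmu_{m,N})^2-\ba r\|_N&&\text{subject to }\ \|(\ba-\widehat\bV_m)r\|_m\le\ell_m.
\end{aligned}
\end{equation}
The fitted sequences are projections onto closed convex sets, so the residuals
\[
\widehat e^{\,N}_n=e_n(\widehat\bmu_{m,N}),\qquad \widehat\nu^{N}_n=(\widehat e^{\,N}_n)^2-\widehat\bV_{m,N}r_n,\qquad n\le N,
\]
always exist and are unique.

Fix $0\le\gamma<1/2$. For $t\ge0$ let $k=\lfloor mt\rfloor$ and $N=m+k$, and define
\[
\cC_m[y](t)=\frac{\sum_{n=m+1}^{N}y_n-\frac km\sum_{n=1}^my_n}{g_\gamma(m,k)},\qquad g_\gamma(m,k)=\frac{N}{\sqrt m}\Big(\frac kN\Big)^\gamma,
\]
with $\cC_m[y](t)=0$ if $k=0$. Our processes are
\[
\widehat\cY_m(t)=\cC_m[\widehat e^{\,N}](t),\qquad\widehat\cN_m(t)=\cC_m[\widehat\nu^{N}](t),\qquad\widehat\cZ_m=(\widehat\cY_m,\widehat\cN_m).
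\]
Let $\widehat y_n\in\mathbb{R}^{2p}$ be the column $(\widehat e^{\,m}_n,\widehat\nu^m_n)$ and $\widehat\bJ_m=m^{-1}\sum_{n\le m}\widehat y_n\widehat y_n^\top$. Denote the two diagonal $p\times p$ blocks of $\widehat\bJ_m$ by $\widehat\bI_m$ and $\widehat\bL_m$. For a standard Wiener process $\cW$ of the appropriate dimension put
\[
\cB(t)=\cW\Big(\frac t{1+t}\Big)\Big/\Big(\frac t{1+t}\Big)^\gamma,\qquad\cB(0)=0.
\]
Convergence of these processes means weak convergence in the space of bounded functions on $[0,\infty)$ with the supremum norm \citep[Chapter 1.5]{vdv}. It implies convergence in the Skorohod space.

\begin{theorem}\label{thm}
Under $\cH_0$ and Assumption \ref{as} the following hold as $m\to\infty$.
\begin{enumerate}
\item If the $(2+\varepsilon)$-th moments are finite for some $\varepsilon>0$ and the process is not resonant, then $(\widehat\cY_m,\widehat\bI_m)\DA(\bI^{1/2}\cB,\bI)$.
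\item If the fourth moments are finite and the process is not resonant, then $(\widehat\cZ_m,\widehat\bJ_m)\DA(\bJ^{1/2}\cB,\bJ)$.
\item If the fourth moments are finite, then, with or without resonance,
\[
(\widehat\cN_m,\widehat\bL_m)\DA(\bL^{1/2}\cB,\bL),\qquad \sup_{t\ge0}|\widehat\cY_m(t)|=O_P(\ell_m).
\]
\end{enumerate}
Here $\bI$ and $\bL$ are the diagonal blocks of $\bJ$. For $\varrho<1$ these matrices are the stationary covariances of the corresponding martingale differences. For $\varrho\ge1$ the matrix $\bJ$ is block diagonal and $\bL_{ij}=2\bI_{ij}^2$. If $\varrho=1$, then $\bI=\Sigma:=\sum_{j=1}^pu_j\Sigma_j$. If $\varrho>1$, then $\bI$ is possibly random, independent of $\cB$, and satisfies $\bI\le\Sigma$ and $\ker\bI=\ker\Sigma$.
\end{theorem}

\begin{proposition}\label{sharp}
There are a critical and a supercritical resonant process, both satisfying $\cH_0$ and Assumption \ref{as} with all moments finite, for which the conclusion of (i) is false.
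\end{proposition}

We do not identify the limit of $\widehat\cY_m$ for a general resonant process. Processes with $\varrho\ge1$ and several eigenvalues of modulus $\varrho$ are not treated.

\begin{remark}\label{rem}
If $\varrho<1$, we prove the theorem also for the estimators $\widehat\bmu_m,\widehat\bV_m$ without updating. If $\varrho>1$, updating is necessary. Indeed, by Lemma \ref{couple} the residuals $e_n(\widehat\bmu_m)$ grow like $\varrho^{n/2}$ unless $\widehat\bmu_m$ maps $(u,0)$ exactly to $\varrho u$.

The centering term of $\cC_m$ is absent from the WCLS processes of \citet{ned}, but it is needed even under stability. Let $p=1$ and let $\xi_1,\eta$ be Poisson$(1/2)$, so that $e_n(\bmu)$ has conditional variance $1/2$. Let $\widetilde z$ have the stationary law of $z_n$, and let $\beta^\top\widetilde z$ be the $L^2$ projection of the constant $1$ on its components. By the ergodic theorem,
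\[
\sum_{n=m+1}^{2m}e_n(\widehat\bmu_m)=\sum_{n=m+1}^{2m}e_n(\bmu)-\sum_{n=1}^m\beta^\top z_n\,e_n(\bmu)+o_P(\sqrt m).
\]
Divided by $\sqrt m$, this is asymptotically normal with variance $(1+E(\beta^\top\widetilde z)^2)/2$. The limit stated in that paper requires variance $1$. The actual variance is smaller, because $\sqrt{1+x}$ is not affine on $\{0,1,2\}$.
\end{remark}

\subsection{Test statistics and alternative hypothesis}

Suppose that the fourth moments are finite. Let $R$ be a nonempty set of types for which the restriction $\bL|_R$ is almost surely invertible. For $\varrho\ge1$ this holds if $\Sigma|_R$ is invertible, by Theorem \ref{thm} and the Schur product theorem. Define
\[
S_{m,k}=\max\Big\{\big|(\widehat\bL_m|_R)^{-1/2}\,\widehat\cN_m(k/m)|_R\big|,\ \ell_m^{-2}\big|\widehat\cY_m(k/m)\big|\Big\}.
\]
The second term is asymptotically negligible under $\cH_0$; it is a power enhancement in the sense of \citet{fan}. Part (iii) of the theorem, continuous mapping and Brownian scaling give critical values that do not depend on the regime.

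\begin{corollary}\label{cor}
Under $\cH_0$ and Assumption \ref{as}, for every $T\in(0,\infty]$,
\[
\sup_{1\le k\le Tm}S_{m,k}\DA\Big(\frac T{1+T}\Big)^{1/2-\gamma}\sup_{0<t\le1}\frac{|\cW(t)|}{t^\gamma},
\]
where $\cW$ has dimension $|R|$ and the first factor is $1$ for $T=\infty$.
\end{corollary}

Under the alternative $\cH_A$ the generations $n\ge m+k^*$, where $k^*=k^*(m)\ge1$ is arbitrary, are produced by other fixed distributions. These have finite second moments and mean matrices $\bm_*,\bmu_*$. Symbols without a star refer to the model before the change, which satisfies the conditions of Corollary \ref{cor}.

\begin{theorem}\label{alt}
Under $\cH_A$ the following hold.
\begin{enumerate}
\item If $\varrho\ge1$ and $(\bm_*u)_i\ne\varrho u_i$ for some $i\in R$, then $S_{m,k^*}\PA\infty$.
\item Let both models be stable, and let $\widetilde z,\widetilde z_*$ have the two stationary laws of $z_n$. If $E\widetilde z\widetilde z^\top$ is invertible and $(\bmu_*-\bmu)E\widetilde z_*\ne0$, then $\sup_kS_{m,k}\PA\infty$.
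\end{enumerate}
\end{theorem}

Thus in case (i) the first changed generation already exceeds the critical value, with probability tending to $1$.

\subsection{GINAR($p$) processes}

Let $Z_n=\sum_{j=1}^p\sum_{k=1}^{Z_{n-j}}\zeta_j(n,k)+\eta(n)$ be a scalar GINAR($p$) process, and put $X_n=(Z_n,\dots,Z_{n-p+1})$ and $\alpha_j=E\zeta_j$. Assume finite fourth moments, $E\eta>0$, $\alpha_p>0$ and $\gcd\{j:\alpha_j>0\}=1$, and let some $\zeta_j$ be nondegenerate. Then $\bm$ is positively regular. Its characteristic polynomial $\lambda^p-\sum_j\alpha_j\lambda^{p-j}$ has exactly one positive root. So resonance occurs only at criticality, and all parts of Theorem \ref{thm} hold whenever $\sum_j\alpha_j\ne1$.

Corollary \ref{cor} holds with $R=\{1\}$ for every value of $\sum_j\alpha_j$. If $\varrho\ge1$, then $\Sigma_{11}=\sum_ju_j\Var(\zeta_j)>0$. If $\varrho<1$, then $0<\alpha_p<1$, so $\zeta_p$ is nondegenerate, and $Z_{n-p}\ge2$ has positive stationary probability. On this event the conditional law of $Z_n$ has at least three atoms. The square of the martingale difference is then nondegenerate, whence $\bL_{11}>0$.

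\section{Theoretical details and proofs}\label{proofs}

By conditioning we may take $X_0$ deterministic. Let $\cF_n=\sigma(X_0,\dots,X_n)$ and $M_n=X_n-\bmu Y_{n-1}$. Bounds $O(\cdot)$ hold almost surely with a possibly random constant, and $\tO(a_N)$ means $O(a_N\log^CN)$. The nonrandom constants $C<\infty$ and $\theta\in(0,1)$ may increase from line to line. For a vector sequence $x$ put
\[
[c]_{x,N}=|c|+\|c^\top x\|_N.
\]
All bounds involving $c$ are uniform in $c$, so they also apply to random $c$. For $\varrho\ge1$ let $\bar r=(u,0)\in\mathbb{R}^{p+1}$. Up to the last subsection we assume $\cH_0$ and Assumption \ref{as}.

\subsection{Moments and martingale differences}

The first lemma uses the recursion of \citet{laiwei}.

\begin{lemma}\label{self}
Let $\omega_n$ be real martingale differences with conditional variances at most $\sigma^2$. Let $x_n$ be predictable vectors with $|x_n|=O(n^a)$ for a constant $a$. Then, uniformly in $j\ge0$,
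\[
\sum_{n\le N}c^\top x_n\,\omega_{n+j}=\tO\big((j+1)[c]_{x,N}\big),\qquad\|(c^\top x)\omega\|_N=\tO([c]_{x,N}).
\]
\end{lemma}

\begin{proof}
Replacing $x_n$ by $x_n1\{|x_n|\le Cn^a\}$ for $C=1,2,\dots$, we may assume that the bound on $x_n$ is deterministic. Let $A_n=\Id+\sum_{i\le n}x_ix_i^\top$ and $h_n=x_n^\top A_n^{-1}x_n=1-\det A_{n-1}/\det A_n$. Then $\sum_{n\le N}h_n\le\log\det A_N\le C\log N$.

Fix $j$, and put $s_n=\sum_{i\le n}x_i\omega_{i+j}$ and $Q_n=s_n^\top A_n^{-1}s_n$. Since $A_n^{-1}\le A_{n-1}^{-1}$,
\[
Q_n\le Q_{n-1}+2\omega_{n+j}x_n^\top A_n^{-1}s_{n-1}+h_n\omega_{n+j}^2.
\]
Hence $Q_n+\sigma^2(C\log N-\sum_{i\le n}h_i)$, $n\le N$, is a nonnegative supermartingale for the filtration shifted by $j$. Therefore $P(\max_{n\le N}Q_n>\lambda)\le C\sigma^2\lambda^{-1}\log N$. Take $N=2^i$ and $\lambda=i^3(j+1)^2$, and apply the Borel--Cantelli lemma over all pairs $(i,j)$. The first claim follows from $(c^\top s_N)^2\le Q_N\,c^\top A_Nc$.

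For the second, use $(c^\top x_n)^2\le h_n\,c^\top A_Nc$. The increasing sums $\sum_{n\le N}h_n\omega_n^2$ have expectation at most $C\sigma^2\log N$, so they are $\tO(1)$ by the same dyadic argument.
\end{proof}

\begin{lemma}\label{small}
If $\varrho\ge1$, then $v^\top X_n\PA\infty$, and there is $\tau\in(0,1/2]$ such that $P(w_n\le x)\le C(x/n)^\tau$ for all $n,x\ge1$.
\end{lemma}

\begin{proof}
We have $Ev^\top\xi_j=\varrho v_j$, so $v^\top\xi_j=0$ if $v_j=0$. Thus $E(v^\top\xi_j)^2\le2c_1v_j$ for some $c_1\ge1$ and all $j$. For some $c_2>0$ and all small $s>0$ it follows that
\[
Ee^{-sv^\top\xi_j}\le e^{-v_j(s-c_1s^2)}\le e^{-v_js/(1+2c_1s)},\qquad Ee^{-sv^\top\eta}\le e^{-c_2s}.
\]
Conditioning on the previous generation and iterating gives
\[
Ee^{-sv^\top X_n}\le\exp\Big(-c_2\sum_{k<n}\frac s{1+2c_1ks}\Big)\le(1+ns)^{-c_2/(2c_1)}.
\]
Both claims follow from Markov's inequality, using $v^\top X_n\le Cw_{n+1}$ and taking $s$ proportional to $1/x$.
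\end{proof}

\begin{lemma}\label{couple}
Let $\varrho>1$. Then $\varrho^{-n}X_n=Wu+O(\theta^n)$ for a random variable $W>0$. If the $(2+\varepsilon)$-th moments are finite, then on an enlarged probability space
\[
e_n(\bmu)=G_n+O(\theta^n),
\]
where $G_n\sim N(0,\Sigma)$ is $\cG_n$-measurable and independent of $\cG_{n-1}$, for a filtration $\cG_n\supset\cF_n$.
\end{lemma}

\begin{proof}
We have $\varrho^{-n}\bm^n=uv^\top+O(\theta^n)$ and $E|M_n|^2\le C\varrho^n$, so $\varrho^{-n}M_n=O(\theta^n)$. The identity $X_n=\bm^nX_0+\sum_{j\le n}\bm^{n-j}(E\eta+M_j)$ gives the expansion with
\[
W=v^\top X_0+\sum_{j\ge1}\varrho^{-j}v^\top(E\eta+M_j).
\]
By the previous proof, $\Var(v^\top M_j\mid\cF_{j-1})\le C(1+v^\top X_{j-1})$. Hence $\Var(W\mid\cF_n)\le C\varrho^{-2n}(1+v^\top X_n)$, while $E(W\mid\cF_n)\ge\varrho^{-n}v^\top X_n$. Chebyshev's inequality and Lemma \ref{small} give $P(W=0\mid\cF_n)\PA0$. So $W>0$ almost surely.

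We may take $\varepsilon\le1$. Given $\cF_{n-1}$, the vector $M_n$ is a sum of $w_n$ independent centered vectors. Convolving a $1$-Lipschitz function with $N(0,h^2\Id)$ changes it by at most $Ch$ and makes its Hessian $\varepsilon$-H\"older with constant $Ch^{-1-\varepsilon}$. Replace the summands one at a time by Gaussian vectors with the same covariances. This bounds the $L^1$ Wasserstein distance between the conditional law of $e_n(\bmu)$ and $N(0,\sum_jr_{n,j}\Sigma_j)$ by $C(h+h^{-1-\varepsilon}w_n^{-\varepsilon/2})$. The matrix square root is $1/2$-H\"older. After optimizing in $h$, the distance to $N(0,\Sigma)$ is therefore at most
\[
Cw_n^{-\varepsilon/(4+2\varepsilon)}+C|r_n-\bar r|^{1/2}=O(\theta^n).
\]
Choose an optimal coupling for each of the countably many states, and realize it at time $n$ with a new independent uniform variable. Adding these variables to $\cF_n$ gives $\cG_n$, and $E(|e_n(\bmu)-G_n|\mid\cG_{n-1})=O(\theta^n)$. A nonnegative adapted series converges wherever the series of its conditional expectations does. Apply this to $\sum_n\theta^{-n/2}|e_n(\bmu)-G_n|$.
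\end{proof}

\subsection{Limit theorems for the martingale differences}

The next lemma is a form of the usual argument for weighted CUSUM processes; compare \citet{horvath} and \citet{kirch}.

\begin{lemma}\label{cusum}
Suppose that $m^{-1/2}\sum_{n\le mt}y_n$ converges weakly to $\Omega^{1/2}\cW(t)$ in the Skorohod space, where $\Omega$ is nonrandom, and that
\begin{equation}\label{max}
E\max_{j\le k}\Big|\sum_{n=a+1}^{a+j}y_n\Big|^2\le Ck,\qquad a\ge0,\ k\ge1.
\end{equation}
Then $\cC_m[y]\DA\Omega^{1/2}\cB$ and $\sum_{n\le N}y_n=\tO(\sqrt N)$.
\end{lemma}

\begin{proof}
Write $\cC_m[y](t)=T_k-(k/N)^{1-\gamma}m^{-1/2}\sum_{n\le m}y_n$, where $T_k=\sum_{n=m+1}^{m+k}y_n/g_\gamma(m,k)$. The factor $(k/N)^{1-\gamma}$ converges uniformly in $t$. Since $g_\gamma(m,k)\ge\max\{m^{1/2-\gamma}k^\gamma,\,k/\sqrt m\}$, summing \eqref{max} over dyadic blocks gives, for $0<h<1$,
\[
E\max_{k\le hm}|T_k|^2\le Ch^{1-2\gamma},\qquad E\sup_{k\ge m/h}|T_k|^2\le Ch.
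\]
The same bounds hold for the Wiener process. Apply continuous mapping with the first term restricted to $t\in[h,1/h]$, and then let $h\to0$. The limit is
\[
\Omega^{1/2}\Big(\frac{\cW(1+t)}{1+t}-\cW(1)\Big)\Big/\Big(\frac t{1+t}\Big)^\gamma,
\]
a centered Gaussian process with the covariance of $\Omega^{1/2}\cB$. The last claim follows from \eqref{max} and the Borel--Cantelli lemma along powers of $2$.
\end{proof}

\subsection{Regressors and limiting parameters}

The following proposition contains all that we need about the process. It makes no use of consistency of the estimators.

\begin{proposition}\label{key}
Let the $(2+\varepsilon)$-th moments be finite, and also the fourth moments for the claims involving $\nu_n$. There are possibly random matrices $\bmu^\circ,\bV^\circ$ such that $e_n=e_n(\bmu^\circ)$, $\nu_n=e_n^2-\bV^\circ r_n$ and $y_n=(e_n,\nu_n)$ have the following properties.
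\begin{itemize}
\item[(A)] $\big|\sum_{n\le N}(c^\top z_n)e_n\big|+\|(c^\top z)e\|_N=\tO([c]_{z,N})$ and $\sum_{n\le N}(c^\top r_n)\nu_n=\tO([c]_{r,N})$.
\item[(B)] For $x=r$, and without resonance also for $x=z$, there are a vector $\bar x$ and a constant $\delta\in(0,1/2)$ with $\sum_{n\le N}c^\top(x_n-\bar x)=O(N^{1/2-\delta}[c]_{x,N})$.
\item[(C)] $\big(\cC_m[y],\,m^{-1}\sum_{n\le m}y_ny_n^\top\big)\DA(\bJ^{1/2}\cB,\bJ)$, with $\bJ$ as in Theorem \ref{thm}. Without fourth moments this holds for $e_n$ and $\bI$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof for $\varrho\le1$]
Take $\bmu^\circ=\bmu$ and $\bV^\circ=\bV$. Split each summand of $M_n$ into a bounded centered part and a centered remainder with small second (or fourth) moment. Rosenthal's inequality then shows that the conditional laws of $|e_n|^2$ (or $|e_n|^4$) given $X_{n-1}=x$ are uniformly integrable over all states $x$. Also $Ew_n\le Cn$, so $w_n=O(n^3)$, and Lemma \ref{self} gives (A).

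For (C) it suffices to prove
\begin{equation}\label{cov}
\frac1m\sum_{n\le m}E(y_ny_n^\top\mid\cF_{n-1})\PA\bJ.
\end{equation}
Indeed, uniform integrability gives the Lindeberg condition. Together with \eqref{cov} this yields the functional central limit theorem for martingales \citep[Theorem VIII.3.33]{jacod}. Doob's inequality gives \eqref{max}, so Lemma \ref{cusum} applies. Finally, the martingale differences $y_ny_n^\top-E(y_ny_n^\top\mid\cF_{n-1})$ are uniformly integrable, so their averages tend to $0$ in $L^1$.

\emph{The subcritical case.} Let $\widetilde X_n$ count, at time $n$, the immigrants of all integer times $i\le n$ and their descendants. This sequence is stationary and ergodic. The stationary law has finite second moments because the offspring and innovations do \citep[Theorem 4]{szucs}. Let $X_n^0$ count only the families founded at times $1,\dots,n$. It is independent of $\widetilde X_0$, and a first moment bound gives $P(\widetilde X_n\ne X_n^0)+P(X_n\ne X_n^0)\le C\theta^n$. So $X_n=\widetilde X_n$ eventually, and the ergodic theorem gives \eqref{cov}.

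Let $\widetilde x_n$ be the stationary version of $x_n=z_n$ or $r_n$, and $\bar x=E\widetilde x_1$. Since $E|\widetilde x_1|^4<\infty$, H\"older's inequality and the comparison with $X_n^0$ show that its autocovariances decay geometrically. The Rademacher--Menshov inequality gives $\sum_{n\le N}(\widetilde x_n-\bar x)=\tO(\sqrt N)$. Let $c'$ be the projection of $c$ on the range of $E\widetilde x_1\widetilde x_1^\top$. Then $c^\top\widetilde x_n=c'^\top\widetilde x_n$, and by the ergodic theorem
\begin{equation}\label{gram}
[c]_{x,N}\asymp|c|+\sqrt N|c'|
\end{equation}
with random constants. Thus the sum in (B) is $O(|c|)+\tO(\sqrt N|c'|)=\tO([c]_{x,N})$.

\emph{The critical case.} Put $P_0=\Id-uv^\top$ and $X_n^\perp=P_0X_n$. The matrix $\bm_0=\bm P_0$ has spectral radius below $1$, and
\begin{equation}\label{perp}
X_n^\perp=\bm_0X_{n-1}^\perp+P_0(E\eta+M_n).
\end{equation}
As $E|M_n|^2\le Cn$, we get $E|X_n^\perp|^2\le Cn$. Since $X_n-X_{n-1}=(\bm-\Id)X_{n-1}^\perp+E\eta+M_n$, also $E|X_n-X_{n-1}|^2\le Cn$. Moreover,
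\begin{equation}\label{dir}
w_n(r_n-\bar r)=(\Id-\bar r\mathbf{1}^\top)\begin{bmatrix}X_{n-1}^\perp\\1\end{bmatrix}.
\end{equation}
By Lemma \ref{small}, $n/w_n=O_P(1)$, and hence $r_n\PA\bar r$. The central limit theorem and uniform integrability show that the conditional moments of $e_n$ occurring in \eqref{cov} tend in probability to those of $N(0,\Sigma)$. They are bounded, so \eqref{cov} follows.

It remains to prove (B) for $r$. The process may return to small states many times, so we separate these by a cutoff. For $n_i=2^i$ put $\lambda=n_i^{5/6}$ and $\phi_n=w_n/(w_n+\lambda)$. By \eqref{perp},
\[
X_{n-1}^\perp=(\Id-\bm_0)^{-1}\big(X_{n-1}^\perp-X_n^\perp+P_0(E\eta+M_n)\big).
\]
Insert this into \eqref{dir} and divide by $w_n+\lambda$. Summing the differences $X_{n-1}^\perp-X_n^\perp$ by parts leaves bounded boundary terms and terms of size at most $C|X_n^\perp|\,|w_{n+1}-w_n|/\lambda^2$. The constant terms are at most $C/\lambda$, and the martingale terms have conditional variance at most $C/\lambda$. Therefore
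\[
E\max_{j\le n_i}\Big|\sum_{n\le j}\phi_n(r_n-\bar r)\Big|\le C\Big(1+\frac{n_i^2}{\lambda^2}+\frac{n_i}\lambda+\sqrt{\frac{n_i}\lambda}\Big)\le Cn_i^{1/3}.
\]
By Lemma \ref{small},
\[
E\sum_{n\le n_i}(1-\phi_n)\le n_i^{11/12}+\sum_{n\le n_i}P\big(w_n\le n_i^{11/12}\big)\le Cn_i^{1-\tau/12}.
\]
With $\delta=\tau/30$, the Borel--Cantelli lemma shows that these two random variables are $O(n_i^{1/2-\delta})$ and $O(n_i^{1-2\delta})$.

Let $n_i/2<N\le n_i$ and $[c]_{r,N}\le1$. The first bound gives $|c^\top\bar r|\sum_{n\le N}\phi_n=O(\sqrt N)$, and the second gives $\sum_{n\le N}\phi_n\sim N$. Thus $\|c^\top(r-\bar r)\|_N=O(1)$. By the Cauchy--Schwarz inequality, $\sum_{n\le N}(1-\phi_n)c^\top(r_n-\bar r)=O(N^{1/2-\delta})$. Adding the sum with weights $\phi_n$ proves (B).
\end{proof}

\begin{proof}[Proof for $\varrho>1$]
\emph{Step 1: decomposition of the regressors.} By Lemma \ref{couple}, $z_n^*=Y_{n-1}/\sqrt{W\varrho^{n-1}}$ equals $z_n$ times a positive scalar of the form $1+O(\theta^n)$. Since $G_n=\tO(1)$,
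\begin{equation}\label{var}
z_{n+1}^*=\bB z_n^*+\bH G_n+O(\theta^n),\qquad\bB=\frac1{\sqrt\varrho}\begin{bmatrix}\bm&E\eta\\0&1\end{bmatrix},\quad\bH=\frac1{\sqrt\varrho}\begin{bmatrix}\Id\\0\end{bmatrix}.
\end{equation}
Resonance means that $1$ is an eigenvalue of $\bB$. Let $\Pi$ be the spectral projection of $\bB$ for the eigenvalues of modulus above $1$. Let $\bD$ be $\Pi$ followed by the inverse of $\bB$ on the range of $\Pi$, so that $\bD^j=O(\theta^j)$. Put
\[
U_n=\sum_{j\ge0}\bD^{j+1}\bH G_{n+j},\qquad q_n=(\Id-\Pi)z_n^*.
\]
By \eqref{var}, $\bD^nz_n^*$ converges to a vector $\psi$ in the range of $\Pi$, and
\begin{equation}\label{dec}
\Pi z_n^*=\bB^n\psi-U_n+O(\theta^n),\qquad q_n=O(n^{p+2}),\qquad U_n=\tO(1).
\end{equation}
The random subspace $\cE=\mathrm{span}\{\psi,\bB\psi,\dots,\bB^p\psi\}$ is invariant under $\bB$ and $\bD$.

\emph{Step 2: the limiting parameters.} We adapt the classical passage from a noncausal Gaussian autoregression to a causal one \citep[Chapter 4]{bd}. First let $\cE$ be a \emph{fixed} $\bD$-invariant subspace, and let $\bQ$ be the orthogonal projection on $\cE^\perp$. With ${}^+$ denoting the Moore--Penrose inverse, define
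\[
\bK=\Cov(G_1,\bQ U_1)\Cov(\bQ U_1)^+\bQ,\qquad G_n^\circ=G_n-\bK U_n,\qquad\bI=\Cov(G_1^\circ).
\]
Then $\bI\le\Sigma$, and $G_n^\circ$ is uncorrelated with $\bQ U_n$ and with all $G_j$, $j<n$. Invariance gives $\bQ\bD=\bQ\bD\bQ$, so $\bQ U_j=\bQ\bD\bH G_j+\bQ\bD\,\bQ U_{j+1}$. Hence for $j<n$ the vector $G_j^\circ$ is a linear function of $G_j,\dots,G_{n-1},\bQ U_n$. It follows that the Gaussian vectors $G_n^\circ$ are i.i.d.

If $a^\top\bI a=0$, then $a^\top G_1=a^\top\bK U_1$, so $a^\top\bK\bD^j\bH\Sigma=0$ for $j\ge2$. As $\bD$ is invertible on its range, it is a linear combination of $\bD^2,\bD^3,\dots$ by the Cayley--Hamilton theorem. Thus $a^\top\bK U_1=0$ and $a^\top\Sigma a=0$. This proves $\ker\bI=\ker\Sigma$.

From now on $\bQ,\bK,\bI$ are these Borel functions of the subspace, evaluated at the random $\cE$ of Step 1. Define
\[
\bmu^\circ=\bmu-\bK\Pi,\qquad\bV^\circ=(\bI_{11},\dots,\bI_{pp})^\top\mathbf{1}^\top.
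\]
Since $\bK\bB^n\psi=0$, \eqref{dec} gives $e_n=G_n^\circ+O(\theta^n)$. Since $\mathbf{1}^\top r_n=1$, the vector $\bV^\circ r_n$ is the diagonal of $\bI$.

\emph{Step 3: proof of (C).} Let $\Phi_n$ list the components of $(G_n,U_n)$ and their centered pairwise products, including squares. Then $y_n=\Lambda\Phi_n+O(\theta^n)$, where the matrix $\Lambda$ is a function of $\bK$. Summable errors do not affect (C).

The sequence $\Phi_n$ is a series with geometrically decaying coefficients in $G_{n+i}$ and $G_{n+i}G_{n+j}^\top-EG_{n+i}G_{n+j}^\top$, $i,j\ge0$. Each of these is a martingale difference sequence in $n$. Doob's inequality gives \eqref{max} for $\Phi_n$, and gives it with an arbitrarily small constant for a far tail of the series. The truncated series is stationary and finitely dependent, so it satisfies the functional central limit theorem. Hence so does $\Phi_n$, with its long-run covariance $\Omega$. Lemma \ref{cusum} yields $\cC_m[\Phi]\DA\Omega^{1/2}\cB$ and
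\begin{equation}\label{lln}
\sum_{n\le N}\Phi_n=\tO(\sqrt N).
\end{equation}
For fixed $j$, replacing $\Phi_1,\dots,\Phi_j$ by $0$ changes $\cC_m[\Phi]$ uniformly by $o(1)$ and makes it independent of $\cG_j$. So the convergence holds jointly with the $\cG_\infty$-measurable pair $(\Lambda,\bI)$, which is independent of $\cB$ in the limit. For each fixed subspace, $\Lambda\Phi_n$ is i.i.d.\ by Step 2. Therefore $\Lambda\Omega\Lambda^\top=\Lambda\Cov(\Phi_1)\Lambda^\top=\bJ$, where the form of $\bJ$ comes from Gaussian moments. The ergodic theorem for $\Phi_n\Phi_n^\top$ completes (C).

\emph{Step 4: proof of (A).} We have $r_n=\bar r+O(\theta^n)$. This gives (B) for $r$ and $\sqrt N|c^\top\bar r|=O([c]_{r,N})$. With \eqref{lln} it gives the claim on $\nu_n$. The bound on $\|(c^\top z)e\|_N$ follows from $e_n=\tO(1)$.

For the remaining sum let $N$ be large and $[c]_{z,N}\le1$. By \eqref{dec}, $c^\top\bB^n\psi=O(N^{p+2})$ for $n\le N$. Using $n=N-p,\dots,N$, we get $c^\top\bB^{N-p}x=O(N^{p+2}|x|)$ for all $x\in\cE$. Replacing $x$ by $\bD^{N-p-n}x$ yields
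\[
c^\top\bB^nx=O(N^{p+2}\theta^{N-n}|x|),\qquad x\in\cE,\quad0\le n\le N-p.
\]
Put $N'=N-\lceil\log^2N\rceil$. Then $c-\bQ c$ and $\max_{n\le N'}|c^\top\bB^n\psi|$ decay faster than any power of $N$. With $a_n=c^\top q_n$ and $b_n=c^\top\bQ U_n$ we conclude that
\begin{equation}\label{ab}
\sum_{n\le N'}|c^\top z_n-a_n+b_n|=O(1).
\end{equation}
The sequence $\sqrt Wq_n$ is predictable. Lemma \ref{self}, summed over the series defining $U_n$, gives
\begin{equation}\label{aG}
\Big|\sum_{n\le N'}a_nG_n\Big|+\Big|\sum_{n\le N'}a_nU_n\Big|=\tO(1+\|a\|_{N'}).
\end{equation}
Consequently
\[
\|a\|_{N'}^2+\|b\|_{N'}^2=\|a-b\|_{N'}^2+2\sum_{n\le N'}a_nb_n=\tO(1+\|a\|_{N'}),
\]
so $\|a\|_{N'}+\|b\|_{N'}=\tO(1)$. Now \eqref{aG} gives $\sum_{n\le N'}a_nG_n^\circ=\tO(1)$.

Let $c'$ be the projection of $\bQ c$ on the range of $\Cov(U_1)$, so that $b_n=c'^\top U_n$. The ergodic theorem gives $\sqrt N|c'|=O(\|b\|_{N'})=\tO(1)$. By \eqref{lln}, $\sum_{n\le N'}b_n=\tO(1)$ and
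\[
\sum_{n\le N'}b_nG_n^\circ=N'\big(\Cov(G_1,U_1)-\bK\Cov(U_1)\big)\bQ c+\tO(1).
\]
The first term vanishes by the definition of $\bK$. The indices $N'<n\le N$ contribute $\tO(1)$, because $|c^\top z_n|\le1$. With \eqref{ab} we obtain $\sum_{n\le N}(c^\top z_n)e_n=\tO(1)$.

\emph{Step 5: proof of (B) for $z$, with $\bar z=0$.} By Step 4 it suffices to show $\sum_{n\le N'}a_n=\tO(1)$. Let $\chi(\lambda)=\sum_{i=0}^{p+1}\chi_i\lambda^i$ be the characteristic polynomial of $\bB$, and $\vec G_n=(G_n,\dots,G_{n+p})$. By \eqref{var} and $\chi(\bB)=0$,
\[
\sum_{i=0}^{p+1}\chi_ia_{n+i}=\beta^\top\vec G_n+O(\theta^n)
\]
for a vector $\beta$ that depends on $c$ and can be taken in the range of $\Cov(\vec G_1)$. Put $N''=N'-p-1$. The left side has $\|\cdot\|_{N''}$-norm $\tO(1)$, so $\sqrt N|\beta|=\tO(1)$ by the ergodic theorem. By \eqref{lln}, the sum of the right side over $n\le N''$ is $\tO(1)$. The sum of the left side is $\chi(1)\sum_{n\le N'}a_n+\tO(1)$. Without resonance $\chi(1)\ne0$, and the claim follows.
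\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm}]
For (i), ignore all second order quantities below. The span of $Y_0,\dots,Y_{m-1}$ is eventually a fixed random subspace $\cS$. Projecting a coefficient vector $c$ on $\cS$ does not change $c^\top z_n$ or $c^\top r_n$, so we take all coefficient vectors in $\cS$. For these and for large $j$ we have $[c]_{x,j}=O(\|c^\top x\|_j)$, where $x=z$ or $r$. Put
\[
d_n=(\widehat\bmu_{m,N}-\bmu^\circ)z_n,\qquad f_n=(\widehat\bV_{m,N}-\bV^\circ)r_n,\qquad s_n=d_n^2-2d_ne_n.
\]
Then $\widehat e^{\,N}=e-d$ and $\widehat\nu^N=\nu+s-f$.

If $\bmu^\circ$ is admissible in the minimization, then (A) gives $\|d\|_N^2\le2\sum_{n\le N}d_n^\top e_n=\tO(\|d\|_N)$. Hence $\|d\|_N=\tO(1)$ and, by (A) again, $\|s\|_N=\tO(1)$. If $\bV^\circ$ is admissible too, then $\|f\|_N^2\le2\sum_{n\le N}f_n^\top(\nu_n+s_n)$ gives $\|f\|_N=\tO(1)$.

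These bounds apply to the unconstrained training estimators. They show that $\|\widehat y-y\|_m=\tO(1)$, so $\widehat\bJ_m-m^{-1}\sum_{n\le m}y_ny_n^\top\PA0$. Since $\ell_m$ outgrows every power of $\log m$, they also show that $\bmu^\circ,\bV^\circ$ satisfy the constraints in \eqref{est} for large $m$. So the bounds hold for every $N\ge m$, and the constraints give $\|d\|_m,\|f\|_m\le2\ell_m$. In particular, uniformly in $N\ge m$,
\begin{equation}\label{star}
\|d\|_j+\|f\|_j=O\big(\ell_m\sqrt{j/m}\big),\qquad j\in\{m,N\}.
\end{equation}
If $\varrho<1$, then \eqref{gram} gives \eqref{star} also for the estimators without updating. Only \eqref{star} is used below, which justifies the first sentence of Remark \ref{rem}.

Let $\Delta[h]=\sum_{n\le N}h_n-\frac Nm\sum_{n\le m}h_n$ be the numerator of $\cC_m[h]$. By (A) and \eqref{star}, $\sum_{n\le j}s_n=O(\ell_m^2j/m)$ for $j\in\{m,N\}$. Since $k/N\ge1/(m+1)$,
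\[
|\Delta[s]|/g_\gamma(m,k)=O(\ell_m^2m^{\gamma-1/2})=o(1)
\]
uniformly in $k\ge1$. For $h=d$ and $h=f$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|\Delta[h]|\le\sqrt k\,\|h\|_N+\frac k{\sqrt m}\|h\|_m=O\Big(\ell_m\frac N{\sqrt m}\Big(\frac kN\Big)^{1/2}\Big).
\end{equation}
In particular $|\Delta[d]|/g_\gamma(m,k)=O(\ell_m)$, which with (C) proves the bound in (iii).

The operator $\Delta$ annihilates constant sequences. So (B) and \eqref{star} give, for $h=f$ and without resonance also for $h=d$,
\begin{equation}\label{flat}
|\Delta[h]|=O\Big(\ell_m\frac N{\sqrt m}\,m^{-\delta}\Big).
\end{equation}
The geometric mean of \eqref{cs} and \eqref{flat} with exponents $2\gamma$ and $1-2\gamma$ yields
\[
\sup_{k\ge1}|\Delta[h]|/g_\gamma(m,k)=O\big(\ell_mm^{-\delta(1-2\gamma)}\big)=o(1).
\]
Thus $\widehat\cN_m-\cC_m[\nu]\to0$ uniformly on $[0,\infty)$, and without resonance the same is true of $\widehat\cY_m-\cC_m[e]$. The theorem follows from (C).
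\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
In both examples type $2$ has no offspring and $X_{0,2}=0$. The first components of $\xi_1$ and $\eta$ are constants, and their second components are Poisson with these constants as means. All other offspring and innovation numbers are constant.

In the first example $p=2$ and $X_{n,1}=X_{n-1,1}+1=n$, so $\varrho=1$. In the second $p=4$ and
\[
X_{n,1}=4X_{n-1,1}+3=4^n-1,\quad X_{n,3}=2X_{n-1,3}=2^n,\quad X_{n,4}=2X_{n-1,3}+2X_{n-1,4}=n2^n.
\]
Here the eigenvalues of $\bm$ are $4,2,2,0$. The range of $\Pi$ is one-dimensional and equals $\cE$, so $\bK=0$. In both cases $\bmu^\circ=\bmu$ and $\bI_{22}=\varrho/2$.

The variables $\pi_n=(X_{n,2}-X_{n,1})/\sqrt{X_{n,1}}$ are independent and standardized, with bounded fourth moments; put $\pi_0=0$. Up to factors that converge to positive constants, a basis of the regressor sequences is
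\[
\sqrt n;\ \ \pi_{n-1},\ n^{-1/2}\qquad\text{and}\qquad1,\ n;\ \ \pi_{n-1},\ 2^n,\ 2^{-n},
\]
respectively. Let $N=2m$ and $h_n=h(n/N)$, where $h=-1$ on $[0,1/2]$ and $h=1$ on $(1/2,1]$. Scale the sequences to unit length on $\{1,\dots,N\}$. Those after the semicolon are asymptotically orthogonal to each other, to those before it, and to $(h_n/\sqrt N)$. By martingale variance bounds, all of them have $O_P(1)$ inner product with $(e_{n,2})$.

By the preceding proof, the unconstrained minimizer at time $2m$ satisfies the first constraint in \eqref{est} for large $m$. So $\widehat e^{\,N}$ is an ordinary least squares residual, and the martingale central limit theorem gives
\[
\frac1{\sqrt N}\sum_{n\le N}h_n\widehat e^{\,N}_{n,2}\DA N\Big(0,\ \frac\varrho2\Big(1-\int_0^1h_0(s)^2\,ds\Big)\Big).
\]
Here $h_0\ne0$ is the $L^2[0,1]$ projection of $h$ on the span of $\sqrt s$ in the first example, and on the span of $1$ and $s$ in the second. Part (i) of Theorem \ref{thm} at $t=1$ would require the variance $\varrho/2$.
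\end{proof}

\subsection{Alternative hypothesis}

\begin{proof}[Proof of Theorem \ref{alt}]
The training sample is unaffected by the change. Hence the constraints in \eqref{est} still give $\|d\|_m+\|f\|_m=O(\ell_m)$.

(i) Let $N=m+k^*$. Couple the process with an unchanged process that agrees with it up to time $N-1$. Then $z_n$ and $r_n$ agree for $n\le N$. Let $\bmu^\circ,\bV^\circ,e_n,\nu_n$ refer to the unchanged process, and consider only the $i$-th components. We have $\widehat e^{\,N}_n=e_n-d_n$ for $n<N$ and $\widehat e^{\,N}_N=\Xi-d_N$, where $\Xi$ is the value of $e_N(\bmu^\circ)$ for the changed process. Since $e_N=O_P(1)$ and $r_N\PA\bar r$, the law of large numbers gives
\[
\Xi/\sqrt{w_N}\PA(\bm_*u)_i-\varrho u_i\ne0.
\]

We show that the update cannot absorb this residual. The vector $z_N$ differs by $O_P(1)$ from a linear combination of its $p+1$ predecessors with $O_P(1)$ coefficients. For $\varrho>1$ this follows from \eqref{var} and $\chi(\bB)=0$. For $\varrho=1$ it follows from
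\[
|z_N-z_{N-1}|\le C|X_{N-1}-X_{N-2}|\big/\sqrt{\min\{w_N,w_{N-1}\}}=O_P(1).
\]
Hence $|d_N|\le A\|d\|_{N-1}$ with $1\le A=O_P(1)$. By (A),
\[
\sum_{n\le N}\big((\widehat e^{\,N}_n)^2-e_n^2\big)\ge\tfrac12\|d\|_{N-1}^2+(\Xi-d_N)^2-e_N^2-\tO(1)\ge\frac{\Xi^2}{4A^2}-o_P(N).
\]

The other terms of $\Delta[\widehat\nu^N]$ are $o_P(N)$. First, $\Delta[\nu]=O_P(N/\sqrt m)$ by (C). Second, $\frac Nm\sum_{n\le m}s_n=O(N\ell_m^2/m)$. Third, the coefficients of $f$ are $O(\ell_m)$, and (B) gives $\sum_{n\le j}(r_n-\bar r)=O(j^{1-\delta})$ because $r_n$ is bounded; thus $\Delta[f]=O(N\ell_mm^{-\delta})$. As $N/w_N=O_P(1)$, the ratio $\Delta[\widehat\nu^N]/N$ is bounded away from $0$ in probability. The claim follows from $g_\gamma(m,k^*)\le N/\sqrt m$ and $\widehat\bL_m=O_P(1)$.

(ii) Invertibility and \eqref{gram} give $\widehat\bmu_{m,N}-\bmu=O(\ell_m/\sqrt m)$ uniformly in $N$. Take $N=2(m+k^*)$. The states at the time of change form a tight family in a countable space, so the ergodic theorem applies in probability on both sides of the change. It gives $\Delta[\widehat e^{\,N}]/N\PA\frac12(\bmu_*-\bmu)E\widetilde z_*\ne0$. Therefore the second term of $S_{m,N-m}$ is at least of order $\sqrt m/\ell_m^2$, which tends to infinity.
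\end{proof}

\end{document}
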